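# Optimal Locally Private Variable Selection in Every Sparse Model Given Multiple Samples Per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy, finding $s$ relevant variables among $d$ typically takes at least order $d$ users. Recent work removed this cost for sparse means and linear regression when each user holds enough samples to select variables alone. We determine the cost for every local sample size and every model whose irrelevant variables are exchangeable. It is governed by a non-private quantity of a single user: the expected Euclidean distance $\kappa$ between the prior and the posterior of the position of one variable.

For fixed $s$, the optimal number of users is $\Theta(\log d/(\varepsilon^2\kappa^2))$ without interaction. We determine it within a factor $\log d$ for every number of rounds and for fully interactive protocols. A one-bit voting protocol attains all these bounds. For $m=c\log d$ independent samples per user and independent irrelevant variables, we give the exact exponent of $d$ as a single-letter formula, attained by one protocol that does not know the model.

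## 1 Introduction

Local differential privacy (LDP) asks users to randomize their data before releasing it. In high dimension this is expensive. With one sample per user, locating a non-zero coordinate of a mean or regression vector takes order $d/\varepsilon^2$ users (Duchi et al., 2018; Wang and Xu, 2019). Without privacy, order $\log d$ samples suffice.

Ma, Jia and Yang (2024) showed that this cost can disappear under user-level LDP (ULDP), where each user holds $m$ samples and protects them jointly. In their protocol, users run a variable selector locally and cast one private vote each. The guarantee needs a selector that is often right, which they obtain when a user can find the support alone. They left open the case of smaller $m$, tight lower bounds, and the need for interaction.

This leads to the following question: *How many users does private variable selection require, for an arbitrary sparse model and an arbitrary amount of local data, and can any protocol do better than voting?*

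One might expect better protocols to exist, since users could pool fragments of information that say little about any single variable. We show that symmetry rules this out, once votes may be negative and are normalized in Euclidean norm.

Our contributions are as follows.

- We characterize the optimal number of users for every sparse model and every number of rounds (Theorems 2.4 and 3.3). The bounds hold for each individual model. They require no independence, tail or signal-strength assumption, and they remain tight when far more than $d$ users are needed.
- We find the exact exponent of $d$ when $m=c\log d$, and attain it for all product models with a single protocol (Theorem 3.4). Table 1 gives examples.
- For growing $s$, we prove bounds with absolute constants (Theorem 3.6). They include a converse to the selector assumption of Ma et al. (2024).

Section 2 gives the setting, related work and lower bound. Section 3 presents the algorithm and its guarantees, and Section 4 works out examples. All proofs are in the appendix.

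**Table 1.** The exponent $\gamma$ in $n\varepsilon^2=d^{\gamma+o(1)}$, for fixed $s$.

| Model | One sample | $m=c\log d$ samples (**ours**) |
|---|---|---|
| Gaussian mean, $\varrho=\frac c2\min_i\beta_i^2$ | $1$ | $1-2\varrho$ if $\varrho\le\frac14$, otherwise $2(1-\sqrt\varrho)_+^2$ |
| Linear regression, $s=1$ | $1$ | $\max_{1\le a\le2}\frac{2(a-1)}a\big[1-\frac c2\log(1+a\beta^2)\big]$ |
| Parity of $s$ bits | $s$ | $(s-c\log 2)_+$ |

## 2 ULDP Variable Selection

### 2.1 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $Pf=\int f\,dP$. The Euclidean norm of a vector or array is $\|\cdot\|_2$, and logarithms are natural. The symbol $\lesssim$ hides absolute constants, and $\lesssim_s$ hides constants depending only on $s$. All spaces are standard Borel. We assume $0<\varepsilon\le1$ and, except in Section 3.3, $d\ge8s^2$.

A user's data set is $D=(y,x^1,\dots,x^d)$. The column $x^j$ holds all of the user's observations of variable $j$, and $y$ holds everything else. For a permutation $\sigma$ of $[d]$, the data set $\sigma D$ has column $x^j$ in position $\sigma(j)$.

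**Definition 2.1 (Sparse model).** An *$s$-sparse model* is a law $P$ of $D$ that is invariant under permutations of columns $s+1,\dots,d$. For distinct $\theta_1,\dots,\theta_s\in[d]$, let $P_\theta$ be the law of $\sigma D$, where $\sigma$ is any permutation with $\sigma(i)=\theta_i$ for $i\le s$.

The users hold independent data sets with law $P_\theta$. The goal is to find the set of *relevant* variables $\{\theta_1,\dots,\theta_s\}$. A user's samples may be dependent, random in number, or generated with user-specific coefficients. Irrelevant columns may be correlated with each other and with the response.

**Definition 2.2 (ULDP protocols).** A channel $W$ is $\varepsilon$-LDP if $W(\cdot\mid D)\le e^\varepsilon W(\cdot\mid D')$ for all data sets $D,D'$.

In an *$r$-round protocol*, the users are divided in advance into $r$ groups. Each user sends one message through an $\varepsilon$-LDP channel that may depend on public coins and on the messages of earlier groups.

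In a *fully interactive protocol*, users may speak repeatedly. Each message depends only on the speaker's private information and the public history, so the transcript has a conditional density $\prod_u\psi_u(z,D_u)$. We require $\psi_u(z,D)\le e^\varepsilon\psi_u(z,D')$ for all $u,z,D,D'$.

Let $n_r^*$ and $n^*$ be the least numbers of users with which an $r$-round protocol and a fully interactive protocol, respectively, find the relevant set with probability at least $2/3$ for every $\theta$. Thus $n^*\le n_r^*$. Protocols may depend on $P$, so our lower bounds also hold for every class of models containing $P$.

**Definition 2.3 (Posterior displacement).** Let $b=\lfloor d/(2s)\rfloor$, and fix disjoint blocks $B_1,\dots,B_s\subset[d]$ of size $b$. Draw the $\theta_l$ independently and uniformly from the $B_l$, and draw one data set $D\sim P_\theta$. For $A\subsetneq[s]$ and $i\notin A$, let $\pi_i\in\mathbb R^{B_i}$ be the posterior of $\theta_i$ given $(D,\theta_A)$. Define
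$$\kappa_i(A)=\mathbb E\,\|\pi_i-\mathbf 1/b\|_2 .$$

By symmetry, the choice of blocks and the value of $\theta_A$ are immaterial. The set $A$ represents the variables already found. A *schedule* is a chain $\emptyset=A_0\subseteq\dots\subseteq A_r=[s]$. Put
$$\kappa_*=\min_{A\subsetneq[s]}\max_{i\notin A}\kappa_i(A),\qquad 
\kappa_{(r)}=\max_{\text{schedules}}\ \min_{t\le r,\ i\in A_t\setminus A_{t-1}}\kappa_i(A_{t-1}).$$
Then $\kappa_{(1)}=\min_i\kappa_i(\emptyset)$. Adding the best variable at each step shows that $\kappa_{(s)}\ge\kappa_*$.

### 2.2 Related Work

With one sample per user, Ullman (2018) gave tight bounds for non-interactive selection, and Butucea et al. (2023) found phase transitions for support recovery in mean models. Duchi and Rogers (2019) and Acharya et al. (2023) developed lower bounds for interactive protocols. These rely on bounds or moment conditions on likelihood ratios, which can degrade exponentially with $m$.

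With several samples per user, Kent et al. (2024) obtained sparse mean estimation rates up to logarithmic factors, and Ma et al. (2024) treated linear regression. Zhang et al. (2026) carried the two-stage approach to the shuffle model. Under communication constraints, Amiraz et al. (2022) analyzed voting for Gaussian means below the threshold of a single machine. Garg et al. (2026) proved memory lower bounds for planted models under a bounded likelihood ratio condition.

For general problems, LDP is polynomially equivalent to statistical queries (Kasiviswanathan et al., 2011), whose complexity Feldman (2017) characterized by an optimization over all priors. For sparse functions of independent variables, that complexity is given by the *leap* and *cover* exponents (Abbe et al., 2023; Joshi et al., 2024). We borrow the idea of schedules and the use of the Hoeffding decomposition from this work. Its exponents are the limits of ours as $c\to0$. For one relevant variable, our exponent is twice the soft-covering exponent of Yagli and Cuff (2019).

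### 2.3 Minimax Lower Bound

**Theorem 2.4 (ULDP lower bound).** For every $s$-sparse model and every $r$,
$$n^*\gtrsim_s\frac1{\varepsilon^2\kappa_*^2},\qquad 
n_r^*\gtrsim_s\frac1{\varepsilon^2\kappa_{(r)}^2},\qquad 
n_1^*\gtrsim_s\frac{\log d}{\varepsilon^2\kappa_{(1)}^2}.$$
Moreover, let $\beta(\theta)=\sum_i\beta_ie_{\theta_i}$ for fixed numbers $\beta_i$. If $n\varepsilon^2\max_{i\notin A}\kappa_i(A)^2$ is below a constant depending only on $s$, then every fully interactive estimator satisfies
$$\max_\theta\mathbb E\|\widehat\beta-\beta(\theta)\|_2^2\ge\frac14\sum_{i\notin A}\beta_i^2 .$$

The last statement says that coefficients which cannot be selected may as well be estimated by zero.

The main step is Lemma A.1. A private message acts like a bounded statistic $f(D)$, and we bound how much $P_\theta f$ can depend on $\theta_i$. Averaging over permutations controls each interaction term of $P_\theta f$ by the Euclidean norm of a joint posterior. Randomly halving the blocks then transfers that norm to the posterior of $\theta_i$ alone.

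## 3 An Algorithm

A vote for one variable is a vertex of the $\ell_1$ ball. A private bit can instead carry any point of the Euclidean ball, with the same order of noise per coordinate. A user who has narrowed the search to $M$ candidates can therefore give each of them weight $M^{-1/2}$, rather than $M^{-1}$ on average. We call this *quadratic voting*, after the rule of Lalley and Weyl (2018) in which votes cost their square.

### 3.1 Variable Selection by Quadratic Voting

**Definition 3.1 (Ballot).** A *ballot* for block $B_i$ maps $D$ to an array $v(D)\in\mathbb R^{B_i\times\mathcal T}$ with $\|v(D)\|_2\le1$ and at most $d^s$ entries. Permuting the columns of $D$ within $B_i$ must permute the rows of $v(D)$ in the same way.

In this subsection the index set $\mathcal T$ is a singleton, so a ballot is a vector of signed votes.

Algorithm 1 combines color coding (Alon et al., 1995) with a public-coin form of the halfspace mechanism of Duchi et al. (2018).

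> **Algorithm 1: Quadratic voting.**
>
> **Input:** number of rounds $r$, batch size $n_0$, and a rule listing at most $K$ ballots per round.
>
> Run $T=3(3s)^s$ copies of the following in parallel, on disjoint users.
>
> 1. Draw disjoint blocks $B_1,\dots,B_s$ of size $b$ uniformly at random.
> 2. In each round, do the following for each listed ballot $v$, with $n_0$ fresh users.
>    - User $u$ receives a public standard Gaussian array $\zeta_u$ and sends a sign $Z_u$ with mean $\tanh(\varepsilon/2)\,\|v(D_u)\|_2\,\mathrm{sign}\langle\zeta_u,v(D_u)\rangle$.
>    - The curator computes $\widehat g=\dfrac{\sqrt{\pi/2}}{n_0\tanh(\varepsilon/2)}\sum_uZ_u\zeta_u$.
>    - Variable $j$ is *flagged* if, for some $h\in\mathcal T$, the entry $\widehat g(j,h)$ is more than $2\tau$ away from the median of $\widehat g(\cdot,h)$. Here $\tau=C\sqrt{\log(TrKd^s)/(n_0\varepsilon^2)}$ for an absolute constant $C$.
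>
> **Output:** all flagged variables.

Call a copy *aligned* if $\theta_l\in B_l$ for all $l$. In an aligned copy, the *margin* of a ballot for $B_i$ is
$$\max_{h\in\mathcal T}\big|\mathbb E\,v_{\theta_i,h}-\mathbb E\,v_{j,h}\big|,$$
where $j$ is any other member of $B_i$.

**Proposition 3.2.** Algorithm 1 is an $r$-round $\varepsilon$-ULDP protocol with at most $TrKn_0$ users. With probability at least $2/3$, no irrelevant variable is flagged, some copy is aligned, and in that copy every ballot for $B_i$ with margin above $4\tau$ flags $\theta_i$.

Within a copy, call $A\subsetneq[s]$ *available* if each block $B_l$ with $l\in A$ contains exactly one variable flagged in earlier rounds. We use that variable as $\theta_l$. For each available $A$ and each $i\notin A$, the *posterior ballot* is
$$v=\frac{\pi_i-\mathbf 1/b}{\|\pi_i-\mathbf 1/b\|_2},\qquad\text{with }0/0=0 .$$

**Theorem 3.3 (Optimality of quadratic voting).** For every $s$-sparse model and every $r$, Algorithm 1 with posterior ballots gives $n_r^*\lesssim_s\log d/(\varepsilon^2\kappa_{(r)}^2)$. Consequently,
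$$n_1^*\asymp_s\frac{\log d}{\varepsilon^2\kappa_{(1)}^2},\qquad 
\frac1{\varepsilon^2\kappa_*^2}\lesssim_s n^*\le n_s^*\lesssim_s\frac{\log d}{\varepsilon^2\kappa_*^2}.$$

Thus $s$ rounds of one-bit votes on individual variables are within a logarithmic factor of the best fully interactive protocol, on each model separately.

### 3.2 Exact Exponents

We now evaluate the complexity for independent samples. In a *product model*, each user holds $m$ independent samples. In each sample, $(y,x_1,\dots,x_s)$ has law $\mu$, and the other coordinates are drawn independently from a law $q$.

Let $\mu_A$ be the law of $\xi=(y,x_A)$. We assume that $\mu$ has a density with respect to $\mu_\emptyset\otimes q^{s}$ and that this density depends on every $x_i$. For disjoint $A,U\subseteq[s]$, put
$$L_{U|A}=\frac{d\mu_{A\cup U}}{d(\mu_A\otimes q^U)} .$$
Call a non-empty $U$ *essential given $A$* if $L_{U|A}$ depends on every $x_l$ with $l\in U$. The set $[s]\setminus A$ is always essential.

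Order $U$ as $i_1,\dots,i_k$, choose $0\le\lambda_1\le\dots\le\lambda_k\le1$, and set $a_l=2/(2-\lambda_l)$. The mixed norm $\|L\|_\lambda$ is computed from the inside out. Take the $L^{a_k}(q)$ norm in $x_{i_k}$, then the $L^{a_{k-1}}(q)$ norm in $x_{i_{k-1}}$, and so on, and finish with the $L^1(\mu_A)$ norm in $\xi$. Define
$$\gamma(U|A)=\max_{\text{orders}}\ \sup_\lambda\Big\{\sum_{l=1}^k\lambda_l-2c\log\|L_{U|A}\|_\lambda\Big\}\in[0,k].\tag{1}$$
Let $\gamma_i(A)$ be the minimum of $\gamma(U|A)$ over essential sets $U\ni i$, and put
$$\gamma_*=\max_{A\subsetneq[s]}\min_{i\notin A}\gamma_i(A),\qquad 
\gamma_{(r)}=\min_{\text{schedules}}\ \max_{t\le r,\ i\in A_t\setminus A_{t-1}}\gamma_i(A_{t-1}).$$

**Theorem 3.4 (Exact exponents).** Fix $\mu$, $q$, $r$ and $c>0$, and let $m=\lfloor c\log d\rfloor$. As $d\to\infty$, uniformly in $\varepsilon\le1$,
$$n^*\varepsilon^2=d^{\gamma_*+o(1)},\qquad n_r^*\varepsilon^2=d^{\gamma_{(r)}+o(1)} .$$
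Algorithm 1 attains the upper bounds with ballots that depend on neither $\mu$ nor $q$.

When fewer than $d$ users suffice, the formula simplifies. Define the following form of Sibson's (1969) information:
$$I_a(U|A)=\frac a{a-1}\log\mathbb E_{\mu_A}\Big[\big(\mathbb E_{q^U}L_{U|A}^a\big)^{1/a}\Big],\qquad 
I_1(U|A)=\mathrm{KL}(\mu_{A\cup U}\,\|\,\mu_A\otimes q^U).$$

**Proposition 3.5.** Reading the term at $a=1$ as zero,
$$\min(\gamma_*,1)=\max_{A\subsetneq[s]}\ \min_{\emptyset\ne U\subseteq[s]\setminus A}\ \sup_{1\le a\le2}\frac{2(a-1)}a\big(|U|-c\,I_a(U|A)\big).\tag{2}$$
Suppose also that $\inf_{a>1}I_a=I_1$ for all $A$ and $U$, as holds for finite alphabets and for the examples below. Then $\gamma_*=0$ if and only if
$$c\,I_1([s]\setminus A\mid A)\ge s-|A|\quad\text{for all }A\subsetneq[s].\tag{3}$$

Condition (3) is the classical threshold for support recovery from $m$ samples without privacy (Malyutov, 1978; Scarlett and Cevher, 2017). So polynomial dependence on $d$ disappears exactly where one user could solve the problem alone.

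At the other end, suppose the likelihood ratios are square integrable. Then $\gamma(U|A)\to|U|$ as $c\to0$, so $\gamma_*$ and $\gamma_{(1)}$ tend to the leap and cover exponents.

### 3.3 Extension to Growing Sparsity

The constants above grow quickly with $s$. A different argument removes this dependence in the sublinear range. Draw $\theta$ uniformly among all tuples of distinct indices, draw $D\sim P_\theta$, and put
$$\omega=\max_i\mathbb E\,\|\Pr(\theta_i=\cdot\mid D)\|_2 .$$

**Theorem 3.6.** For every $s\le d/4$ and every $s$-sparse model,
$$n^*\gtrsim\frac1{s\varepsilon^2\omega^2},\qquad n_1^*\gtrsim\frac{\log(d/s)}{\varepsilon^2\omega^2}.$$
If $P$ is also invariant under permutations of the relevant columns and $\omega\ge3/\sqrt d$, then $n_1^*\lesssim\log d/(\varepsilon^2\omega^2)$.

For such models with $s\le d^{0.99}$, the one-round complexity is therefore determined up to an absolute constant.

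Ma et al. (2024) call a selector *$\alpha$-good* if it returns each relevant variable with probability at least $\alpha/s$. When the relevant columns are exchangeable, sampling from the posterior returns each of them with probability at least $\omega^2$. Hence, if any protocol succeeds with $n$ users, an $\alpha$-good selector exists with $\alpha\gtrsim1/(n\varepsilon^2)$.

## 4 Examples

**Linear regression.** Let $x\sim N(0,I_d)$, and let $y$ be $\sum_{i\le s}\beta_ix_i$ plus standard Gaussian noise, with all $\beta_i\neq0$. Then
$$\gamma_*=\max_{\emptyset\ne R\subseteq[s]}\ \min_{\emptyset\ne U\subseteq R}\ \max_{1\le a\le2}\frac{2(a-1)}a\left[|U|-\frac c2\log\Big(1+\frac{a\|\beta_U\|_2^2}{1+\|\beta_{R\setminus U}\|_2^2}\Big)\right].$$
This is below $1$ for every $c>0$. It vanishes exactly when $c\ge\max_R2|R|/\log(1+\|\beta_R\|_2^2)$.

**Gaussian means.** Let $x\sim N(\beta(\theta),I_d)$ and $\varrho=\frac c2\min_i\beta_i^2$. Then
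$$\gamma_*=\max_{1\le a\le2}\frac{2(a-1)}a(1-a\varrho),$$
which is the entry in Table 1. The change of form at $\varrho=1/4$ is the one in the detection boundary of Ingster (1997) and Donoho and Jin (2004).

**Noisy parity.** Let $x$ be uniform on $\{\pm1\}^d$, and let $y=x_1\cdots x_s$, flipped with probability $p<1/2$. Write $H_a(p)$ for the binary Rényi entropy. For every $r$,
$$\gamma_{(r)}=\gamma_*=\max_{1\le a\le2}\frac{2(a-1)}a\big[s-c(\log2-H_a(p))\big].$$

## 5 Discussion

In every model with exchangeable irrelevant variables, private variable selection reduces to a Bayesian calculation about one user. Some symmetry is needed. If $y$ revealed a random binary digit of $\theta_1$ together with its index, polylogarithmically many users would suffice, although each posterior would move by only $O(d^{-1/2})$.

Three gaps remain. The interactive bounds differ by a factor $\log d$. Outside the range of Theorem 3.6, the constants are of size $s^{O(s)}$. Finally, posterior ballots require knowledge of the model, while the model-free ballots enumerate tuples of variables and lose a factor $d^{o(1)}$ in the number of users.

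---

## Appendix A Minimax Lower Bound

We use the Hoeffding decomposition: a square-integrable function $G$ of independent variables is an orthogonal sum $\sum_UG_U$, where $G_U$ depends only on the variables in $U$ and has mean zero in each of them.

For the lower bounds we double the blocks. Let the $\theta_l$ be independent and uniform on disjoint blocks $\widetilde B_l$ of size $2b$. For $i\notin A$, put
$$\eta_i(A)=\sup_{|f|\le1}\mathbb E\big[\mathrm{Var}(P_\theta f\mid\theta_{-i})\,\big|\,\theta_A\big].$$
By symmetry, this does not depend on the value of $\theta_A$.

**Lemma A.1.** $\eta_i(A)\le8^s\kappa_i(A)^2$.

*Proof.* Fix $\theta_A$ and $|f|\le1$. Let $R=[s]\setminus A$ and $G(\theta_R)=P_\theta f$. The quantity to bound is $\sum_{U:\,i\in U\subseteq R}\mathbb EG_U^2$.

Fix such a set $U$. Let $\widetilde\pi_U(D)$ be the posterior of $\theta_U$, viewed as an array with one axis for each $l\in U$. Let $H$ be the orthogonal projection that subtracts the mean along every axis.

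*Step 1: permutations.* Since $HG_U=G_U$,
$$\mathbb EG_U^2=\mathbb E[G\,G_U]=\mathbb E[f(D)G_U(\theta_U)]\le\mathbb E|\langle H\widetilde\pi_U(D),G_U\rangle| .$$
Let $\sigma$ permute the blocks $\widetilde B_l$, $l\in U$, independently and uniformly. The pair $(\sigma\theta,\sigma D)$ has the law of $(\theta,D)$. We may therefore replace $H\widetilde\pi_U$ by $\sigma H\widetilde\pi_U$ on the right.

For zero-sum vectors in $\mathbb R^{2b}$ and a uniform permutation $\sigma$, direct expansion gives
$$\mathbb E\langle\sigma w,g\rangle\langle\sigma w',g'\rangle=\frac{\langle w,w'\rangle\langle g,g'\rangle}{2b-1}.$$
By multilinearity, arrays $w,g$ in the range of $H$ satisfy
$$\mathbb E_\sigma\langle\sigma w,g\rangle^2=\frac{\|w\|_2^2\|g\|_2^2}{(2b-1)^{|U|}}.$$
Apply Cauchy–Schwarz in $\sigma$, with $D$ fixed. Since $\|G_U\|_2^2=(2b)^{|U|}\,\mathbb EG_U^2$ and $(2b/(2b-1))^s\le2$, we obtain
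$$\mathbb EG_U^2\le2\big(\mathbb E\|H\widetilde\pi_U\|_2\big)^2.\tag{4}$$

*Step 2: random halves.* Let $w_1,\dots,w_{2b}$ be vectors in a Euclidean space, and put $\Sigma^2=\sum_j\|w_j-\bar w\|_2^2$. Let $B$ be a uniform subset of size $b$, and let $\bar w_B$ be the mean over $B$. We claim that
$$\mathbb E\Big\|\sum_{j\in B}w_j\Big\|_2\ge\max\Big\{\frac12\Big\|\sum_jw_j\Big\|_2,\ \frac\Sigma4\Big\},\qquad 
\mathbb E\Big(\sum_{j\in B}\|w_j-\bar w_B\|_2^2\Big)^{1/2}\ge\frac\Sigma3.\tag{5}$$

The first bound is Jensen's inequality.

For the second, generate $B$ by drawing a uniform perfect matching and keeping a random member of each pair. Put $X=\sum_{\{j,j'\}}\|w_j-w_{j'}\|_2^2$, summed over the pairs. Since $B$ and its complement have the same law, the Khinchin–Kahane inequality (Latała and Oleszkiewicz, 1994) gives
$$2\,\mathbb E\Big\|\sum_{j\in B}w_j\Big\|_2\ge\mathbb E\Big\|\sum_{\{j,j'\}}\pm(w_j-w_{j'})\Big\|_2\ge\frac{\mathbb E\sqrt X}{\sqrt2}.$$
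Now $X\le2\Sigma^2$ and $\mathbb EX=\frac{2b}{2b-1}\Sigma^2$, so $\mathbb E\sqrt X\ge\Sigma/\sqrt2$.

For the last bound, the sum under the square root is at most $\Sigma^2$ and has mean $\frac{b-1}{2b-1}\Sigma^2\ge\Sigma^2/3$.

*Step 3: reduction to one variable.* Draw independent uniform halves $B_l\subset\widetilde B_l$ for $l\in R$. Define a random operator $S$ on $\widetilde\pi_R$. Along each axis $l\ne i$, it sums over $B_l$. Along axis $i$, it restricts to $B_i$ and subtracts the mean over $B_i$.

For fixed halves, let $\mathcal E$ be the event that $\theta_l\in B_l$ for all $l\in R$. Conditioning on $\mathcal E$ gives the experiment of Definition 2.3. Hence
$$S\widetilde\pi_R=\Pr(\mathcal E\mid D)\,(\pi_i-\mathbf 1/b),\qquad\mathbb E\|S\widetilde\pi_R\|_2=2^{-|R|}\kappa_i(A).$$

Now fix $D$ and apply (5) to one axis at a time. Replace the random operation by centering if $l\in U$, and by summation over $\widetilde B_l$ otherwise. Each replacement loses at most a factor $4$, and the final array is $H\widetilde\pi_U$. Thus
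$$2^{-|R|}\kappa_i(A)\ge4^{-|R|}\,\mathbb E\|H\widetilde\pi_U\|_2 .$$
By (4), $\mathbb EG_U^2\le2\cdot4^s\kappa_i(A)^2$. There are at most $2^{s-1}$ sets $U$. ∎

The next lemma is a variant of standard information bounds (Duchi et al., 2018; Duchi and Rogers, 2019).

**Lemma A.2.**

(i) For every $\varepsilon$-LDP channel $W$, there are a probability measure $W_0$ and functions $|f_z|\le1$ such that, for all laws $P',P''$,
$$\mathrm{KL}(WP'\|WP'')\le11\varepsilon^2\int(P'f_z-P''f_z)^2\,dW_0(z).$$

(ii) Take any prior on $\theta$ and any fully interactive protocol. Let $T_\theta$ and $\bar T$ be the transcript laws when users draw independently from $P_\theta$ and from $\bar P=\mathbb EP_\theta$. Then
$$\mathbb E\,\mathrm{KL}(\bar T\|T_\theta)\le30\,n\varepsilon^2\sup_{|f|\le1}\mathrm{Var}(P_\theta f).$$

*Proof.* (i) Fix a data set $D_0$ and let $W_0=W(\cdot\mid D_0)$. The channel has densities $\psi(z,D)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $W_0$. Put $f_z=(\psi(z,\cdot)-1)/(2\varepsilon)$. Bounding KL by $\chi^2$ gives the claim with constant $4e$.

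(ii) Rescale so that $\psi_u(z,D_0)=1$, and put $\rho_u=P_\theta\psi_u(z,\cdot)/\bar P\psi_u(z,\cdot)$. The left side equals $\mathbb E_{z\sim\bar T}\sum_u\mathbb E_\theta[-\log\rho_u]$. For each $z$ we have $\mathbb E_\theta\rho_u=1$. Since $-\log\rho\le1-\rho+(\rho-1)^2/\rho$,
$$\mathbb E_\theta[-\log\rho_u]\le e^{2\varepsilon}\,\mathrm{Var}\big(P_\theta\psi_u(z,\cdot)\big).$$
Finally, use $|\psi_u-1|\le2\varepsilon$ and $4e^2\le30$. ∎

**Lemma A.3.**

(a) If $A\ne[s]$ and $\eta_i(A)\le\delta$ for all $i\notin A$, then $n^*\varepsilon^2\gtrsim1/(s\delta)$.

(b) Let $\emptyset=A_0\subseteq\dots\subseteq A_r\ne[s]$. If $\eta_i(A_{t-1})\le\delta$ for all $t\le r$ and $i\notin A_t$, then $n_r^*\varepsilon^2\gtrsim1/(s\delta)$.

(c) For every $i$, $n_1^*\varepsilon^2\gtrsim\log d/\eta_i(\emptyset)$.

*Proof.* (a) Fix $\theta_A$. The Efron–Stein inequality gives $\mathrm{Var}(P_\theta f)\le s\delta$. A transcript drawn from $\bar T$ is independent of the remaining positions, so it succeeds with probability at most $1/(2b)\le1/4$. Pinsker's inequality and Lemma A.2(ii) give the claim.

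(b) Consider a simulation in which the users of round $t$ draw independently from $\bar P_t=\mathbb E[P_\theta\mid\theta_{A_t}]$. Its transcript before round $t$ depends on $\theta$ only through $\theta_{A_{t-1}}$. Given that transcript and $\theta_{A_{t-1}}$, the other positions are therefore still independent and uniform.

By Lemma A.2(i) and the Efron–Stein inequality, each channel $W$ of round $t$ satisfies
$$\mathbb E\,\mathrm{KL}(W\bar P_t\|WP_\theta)\le11\varepsilon^2\sum_{i\notin A_t}\eta_i(A_{t-1})\le11\varepsilon^2s\delta .$$
By the chain rule, the simulated and real joint laws of $\theta$ and the transcript have KL divergence at most $11n\varepsilon^2s\delta$. The simulation succeeds with probability at most $1/(2b)$, because $A_r\ne[s]$. Apply Pinsker's inequality.

(c) Given $\theta$ and the public coins, the messages are independent. Lemma A.2(i) then gives $I(\theta_i;Z\mid\theta_{-i})\le11n\varepsilon^2\eta_i(\emptyset)$ for the transcript $Z$. By Fano's inequality, the left side is at least $\frac23\log(2b)-\log2\gtrsim\log d$. ∎

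**Proof of Theorem 2.4.** Combine Lemmas A.1 and A.3. For the first bound, use the set $A$ attaining $\kappa_*$. For the second, define
$$A_t=A_{t-1}\cup\{i\notin A_{t-1}:\kappa_i(A_{t-1})>\kappa_{(r)}\}.$$
Then $A_r\neq[s]$, since otherwise this schedule would have value above $\kappa_{(r)}$. The third bound follows from part (c).

For estimation, the hypothesis and the proof of (a) put the joint law of $\theta$ and the transcript within total variation $1/4$ of a product law. So each $\theta_i$ with $i\notin A$ can be guessed with probability at most $1/2$. If the squared error of $\widehat\beta$ on $\widetilde B_i$ is below $\beta_i^2/2$, the nearest vector $\beta_ie_j$ identifies $\theta_i$. The expected squared error on that block is thus at least $\beta_i^2/4$. Sum over the blocks. ∎

## Appendix B Variable Selection by Quadratic Voting

**Proof of Proposition 3.2.** Each user sends one sign whose mean has absolute value at most $\tanh(\varepsilon/2)$. This is $\varepsilon$-LDP.

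We have $\mathbb E[\zeta\,\mathrm{sign}\langle\zeta,v\rangle]=\sqrt{2/\pi}\,v/\|v\|_2$ for $v\ne0$. So, given the past, $\widehat g$ is unbiased for $g=\mathbb Ev(D)$. Each entry of $Z_u\zeta_u$ has the absolute value of a standard Gaussian. By sub-Gaussian concentration and a union bound, $\|\widehat g-g\|_\infty\le\tau$ holds for all ballots with probability at least $0.9$.

For each $h$, symmetry makes $g(j,h)$ the same for all irrelevant $j\in B_i$. These form more than half of the block, so the median of $\widehat g(\cdot,h)$ is within $\tau$ of their common value. Hence no irrelevant variable is flagged, and a margin above $4\tau$ flags $\theta_i$.

Each copy is aligned with probability at least $(b/d)^s\ge(3s)^{-s}$. Some copy is therefore aligned with probability at least $1-e^{-3}$. ∎

**Proof of Theorem 3.3.** We may assume $r\le s$, since idle steps can be removed from a schedule. There are at most $K=s2^s$ posterior ballots. By averaging over permutations, choose versions of the posteriors that commute with block-preserving permutations. The resulting maps are ballots.

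Consider an aligned copy in which only relevant variables have been flagged. By symmetry, $\mathbb E\,v_{\theta_i}$ is the same for all positions of $\theta$ within the blocks. It therefore equals its prior average,
$$\mathbb E\langle v,\pi_i\rangle=\kappa_i(A).$$
The entries of $v$ sum to zero, so every other entry has mean $-\kappa_i(A)/(b-1)$. The margin is at least $\kappa_i(A)$.

Choose $n_0\lesssim_s\log d/(\varepsilon^2\kappa_{(r)}^2)$ so that $4\tau<\kappa_{(r)}$. By induction along an optimal schedule, every $\theta_i$ with $i\in A_t$ is flagged by the end of round $t$. The remaining statements follow from Theorem 2.4 and $\kappa_{(s)}\ge\kappa_*$. ∎

## Appendix C Exact Exponents

### C.1 The Lower Bound

**Lemma C.1.** If $m\le c\log d$, then $\eta_i(A)\lesssim_s d^{-\gamma_i(A)}$.

*Proof.* In this proof, $\xi$ and the columns contain all $m$ samples. Fix $\theta_A$. Let $Q$ be the law under which $\xi\sim\mu_A^{\otimes m}$ and all other columns are independent with law $q^{\otimes m}$.

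For fixed $\xi$, let $f=\sum_Jf_J$ be the Hoeffding decomposition of $f$ in the other columns. Components involving an irrelevant column have mean zero under $P_\theta$. Hence
$$P_\theta f=\sum_{U\subseteq[s]\setminus A}\Delta_U(\theta_U),\qquad 
\Delta_U(J)=\mathbb E_Q\big[f_J(\xi,x^J)\,L_{U|A}^{\otimes m}(\xi,x^J)\big].$$
For non-empty $U$, the term $\Delta_U$ vanishes unless $U$ is essential. Only sets $U\ni i$ contribute to the variance in $\theta_i$. It therefore suffices to show that $\mathbb E\Delta_U^2\lesssim_sd^{-\gamma(U|A)}$.

Fix an order of $U$ and a vector $\lambda$, and write $L=L_{U|A}$. For $J$ uniform on the product of the blocks, define
$$\Gamma(\xi,z_1,\dots,z_k)=\big(\mathbb E_Jf_J(\xi,z_1,\dots,z_k)^2\big)^{1/2}.$$
Minkowski's inequality gives $(\mathbb E\Delta_U^2)^{1/2}\le\int\Gamma L^{\otimes m}$, where we integrate against $(\mu_A\otimes q^U)^{\otimes m}$.

For $0\le h\le k$, fix $\xi$, the indices $j_1,\dots,j_h$, and the values $z_1,\dots,z_h$. Centering $f$ in these $h$ columns gives a function bounded by $2^h$. As $j_{h+1},\dots,j_k$ vary, the $f_J$ are distinct Hoeffding components of that function in the remaining columns. Bessel's inequality yields
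$$\int\Gamma^2\,dz_{h+1}\cdots dz_k\le4^k(2b)^{-(k-h)}.\tag{6}$$

Put $p_h=\lambda_{h+1}-\lambda_h$, with $\lambda_0=0$ and $\lambda_{k+1}=1$. Then $\Gamma=\prod_{h=0}^k\Gamma^{p_h}$. Apply Hölder's inequality in $z_k$, then in $z_{k-1}$, and so on. In the variable $z_l$, use exponent $2/p_h$ for the factors with $h<l$, exponent $\infty$ for those with $h\ge l$, and exponent $a_l$ for $L^{\otimes m}$. The reciprocals sum to $\lambda_l/2+1/a_l=1$.

Mixed norms multiply over independent samples, so (6) gives
$$\int\Gamma L^{\otimes m}\le\prod_{h=0}^k\big(4^k(2b)^{-(k-h)}\big)^{p_h/2}\,\|L\|_\lambda^m
=2^k(2b)^{-\sum_l\lambda_l/2}\,\|L\|_\lambda^m .$$
Square, use $2b\asymp_sd$ and $\|L\|_\lambda\ge1$, and optimize over the order and $\lambda$. ∎

### C.2 A Variational Formula

Fix $A$ and $U$. For any density $L$ with respect to $\mu_A\otimes q^U$, let $\gamma[L]$ be the right side of (1). Let $\bar\gamma[L]$ be the same expression restricted to $\lambda_1=\dots=\lambda_k$.

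We repeatedly use the following fact. Taking a conditional expectation in one variable does not increase a mixed norm. This follows from Minkowski's inequality for the inner norms and Jensen's inequality for that variable.

Suppose first that the alphabets are finite. Let $\nu$ range over laws of $(\xi,x_U)$ that are absolutely continuous with respect to $L\cdot(\mu_A\otimes q^U)$. For $V\subseteq U$, let $\nu_V$ be the marginal on $(\xi,x_V)$, and put
$$K_V=\mathrm{KL}(\nu_V\|\mu_A\otimes q^V),\qquad 
\Phi_V(\nu)=|U\setminus V|+c\big(K_U+K_V-2\nu\log L\big).$$
For $L=L_{U|A}$, this can be rewritten as
$$\Phi_V(\nu)=2c\,\mathrm{KL}(\nu\|\mu_{A\cup U})+|U\setminus V|-c(K_U-K_V).\tag{7}$$

**Lemma C.2.** For finite alphabets:

(i) $\gamma[L]=\min_\nu\max_{V\subseteq U}\Phi_V(\nu)$, and $\bar\gamma[L]=\min_\nu\max\{\Phi_\emptyset(\nu),\Phi_U(\nu)\}$.

(ii) Suppose $L$ depends on $x_i$, and let $L'$ be its average over $x_i$. Every minimizer $\nu$ for $\gamma[L]$ satisfies $\nu\log L>\nu\log L'$.

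*Proof.* (i) Each $\Phi_V$ is convex and continuous in $\nu$. By the minimax theorem, $\min_\nu\max_V\Phi_V$ is the maximum of $\min_\nu\mathbb E_V\Phi_V$ over laws of a random set $V$.

Entropy is submodular, so $V\mapsto\Phi_V(\nu)$ is supermodular. Among random sets with given inclusion probabilities, the one supported on a chain maximizes the mean of every supermodular function (Lovász, 1983). We may therefore assume that $V$ is an initial segment of some order $i_1,\dots,i_k$. Such laws correspond exactly to non-decreasing vectors $\lambda_l=\Pr(i_l\notin V)$.

Let $\delta_0=K_\emptyset$. Let $\delta_l$ be the conditional KL divergence of $x_{i_l}$ from $q$, given $\xi$ and the earlier variables. The chain rule gives
$$\mathbb E_V\Phi_V=\sum_l\lambda_l+2c\Big(\delta_0+\sum_l\frac{\delta_l}{a_l}-\nu\log L\Big).$$
Now apply the Gibbs identity
$$\min_p\{a^{-1}\mathrm{KL}(p\|q)-p\log F\}=-\log\|F\|_{L^a(q)}$$
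to $x_{i_k},\dots,x_{i_1}$ and finally to $\xi$. The minimum of the bracket is $-\log\|L\|_\lambda$. This proves the first formula. Restricting $V$ to $\{\emptyset,U\}$ proves the second.

(ii) Otherwise, part (i) would give $\gamma[L']\le\gamma[L]$. We show that $\gamma[L']>\gamma[L]$.

Take an optimal order and vector $\lambda$ for $L$. Move $i$ to the last position and raise its parameter to $1$, obtaining $\lambda'$. Since $L'$ does not depend on $x_i$,
$$\sum_l\lambda'_l\ge\sum_l\lambda_l,\qquad\|L'\|_{\lambda'}=\|L'\|_\lambda\le\|L\|_\lambda .$$
If the parameter of $i$ was below $1$, the first inequality is strict. If it was $1$, then $x_i$ and all later variables carry $L^2$ norms, which commute. We may then take the norm in $x_i$ first. It exceeds $L'$ with positive probability, so the second inequality is strict. ∎

For general spaces, fix refining finite partitions, indexed by $N$, that generate the $\sigma$-fields of a single response and of a single variable. Quantizing every coordinate replaces $L$ by its conditional expectation $L^N$ on product cells.

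**Lemma C.3.** As $N\to\infty$, we have $\gamma[L^N]\to\gamma[L]$ and $\bar\gamma[L^N]\to\bar\gamma[L]$. An essential set remains essential for large $N$.

*Proof.* By martingale convergence, $L^N\to L$ almost surely and in $L^1$. This gives the last statement. Also $\|L^N\|_\lambda\le\|L\|_\lambda$, so $\gamma[L^N]\ge\gamma[L]$.

For the reverse bound, pass to a subsequence attaining the limit superior, along which the optimal order is fixed and the optimal vectors converge to some $\lambda$. For $\delta>0$, put $\lambda'_l=(\lambda_l-\delta)_+$. Mixed norms increase with their exponents, and Fatou's lemma gives $\liminf\|L^N\|_{\lambda'}\ge\|L\|_{\lambda'}$. Hence
$$\limsup\gamma[L^N]\le\sum_l\lambda_l-2c\log\|L\|_{\lambda'}\le\gamma[L]+k\delta .$$
The same proof applies to $\bar\gamma$. ∎

### C.3 Proof of Theorem 3.4

*Lower bounds.* Combine Lemmas C.1 and A.3. For $n^*$, use the set attaining $\gamma_*$. For $n_r^*$, use the chain
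$$A_t=A_{t-1}\cup\{i\notin A_{t-1}:\gamma_i(A_{t-1})<\gamma_{(r)}\},$$
which cannot reach $[s]$ in $r$ steps.

*The ballots.* List one ballot for every choice of the following:

- an available set $A$, a set $U$ disjoint from $A$, and an element $i\in U$;
- a level $N\le\log d$ at which $(y,x_1,\dots,x_s)$ has at most $\sqrt{\log d}$ quantized values;
- a possible empirical distribution $\nu$ of $m$ quantized values of $(\xi,x_U)$;
- a power of two $M$ between $1$ and $4(2d)^s$.

Let $\mathcal L$ be the set of tuples $J\in\prod_{l\in U}B_l$ for which the user's quantized samples of $(y,x^{\theta_A},x^J)$ have empirical distribution $\nu$. Put
$$v_J=M^{-1/2}\,\mathbf 1\{J\in\mathcal L,\ |\mathcal L|\le M\}.$$
This is a ballot for $B_i$, with $\mathcal T=\prod_{l\in U\setminus\{i\}}B_l$. There are at most $(m+1)^{\sqrt{\log d}}$ choices of $\nu$, so $K=d^{o(1)}$. The list does not involve $\mu$ or $q$.

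*Their margins.* Fix $\delta>0$, an available $A$, and $i\notin A$. Take an essential $U$ attaining $\gamma_i(A)$. By Lemma C.3, there is a fixed level at which $U$ is essential and the exponent is at most $\gamma_i(A)+\delta$. Work at that level. Choose empirical distributions $\nu$ that converge to a minimizer in Lemma C.2 and are supported within its support.

Consider an aligned copy. By the method of types (Csiszár and Körner, 2011, Chapter 2),
$$p:=\Pr(\theta_U\in\mathcal L)=d^{-c\,\mathrm{KL}(\nu\|\mu_{A\cup U})+o(1)} .$$
Condition on $y$ and the relevant columns, on the event $\theta_U\in\mathcal L$. A tuple that agrees with $\theta_U$ exactly on $V$ lies in $\mathcal L$ with probability at most $e^{-m(K_U-K_V)}$, by the bound for conditional types. The conditional mean of $|\mathcal L|$ is therefore at most
$$M_0=\sum_{V\subseteq U}b^{|U\setminus V|}e^{-m(K_U-K_V)}\in[1,(2d)^s].$$
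Choose $M\in[2M_0,4M_0]$. Markov's inequality gives $\mathbb E\,v_{\theta_U}\ge p/(2\sqrt M)$.

Now let $J$ differ from $\theta_U$ only in entry $i$. Its samples have density $L'$, so Lemma C.2(ii) gives
$$\Pr(J\in\mathcal L)=p\,e^{-m\,\nu(\log L-\log L')}=o(p).$$
For large $d$, the margin is thus at least $p/(4\sqrt M)$. By (7), its square is at least
$$d^{-\max_V\Phi_V(\nu)-o(1)}\ge d^{-\gamma_i(A)-\delta-o(1)} .$$

*Conclusion.* If $n\varepsilon^2\ge d^{\gamma_{(r)}+2\delta}$, then $n_0=\lfloor n/(TrK)\rfloor$ gives $\tau^2\le d^{-\gamma_{(r)}-2\delta+o(1)}$. Along an optimal schedule, all the required margins exceed $4\tau$ for large $d$. Proposition 3.2 gives exact recovery. The upper bound for $n^*$ follows from $\gamma_{(s)}\le\gamma_*$. ∎

### C.4 Proof of Proposition 3.5

Fix $A$. Every singleton has $\gamma(U|A)\le1$. Every non-empty, non-essential set has $\gamma(U|A)\ge1$: give parameter $1$ to a variable on which $L$ does not depend, and $0$ to the others. Hence
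$$\min\big\{1,\min_{i\notin A}\gamma_i(A)\big\}=\min_{U\ne\emptyset}\gamma(U|A).$$

The supremum in (2) is $\bar\gamma[L_{U|A}]$, which is at most $\gamma(U|A)$. To prove (2), it remains to show that
$$\min_{\emptyset\ne V\subseteq U}\gamma(V|A)\le\bar\gamma[L_{U|A}].$$
By Lemma C.3, we may assume that the alphabets are finite. Let $\nu$ be a minimizer for $\bar\gamma$. Choose $V\subseteq U$ maximizing $cK_V-|V|$, which is the same as maximizing $\Phi_V(\nu)$.

If $V=\emptyset$, then $\gamma(U|A)\le\Phi_\emptyset(\nu)\le\bar\gamma[L_{U|A}]$.

Otherwise, apply Lemma C.2(i) to the set $V$ and the law $\nu_V$. The maximum over subsets is attained at $V$ itself. By (7) and data processing,
$$\gamma(V|A)\le2c\,\mathrm{KL}(\nu_V\|\mu_{A\cup V})\le2c\,\mathrm{KL}(\nu\|\mu_{A\cup U})=\Phi_U(\nu)\le\bar\gamma[L_{U|A}].$$
This proves (2).

Under the additional hypothesis, (2) vanishes exactly when every $A\subsetneq[s]$ admits a non-empty $U$ with $cI_1(U|A)\ge|U|$. Condition (3) implies this, with $U=[s]\setminus A$. Conversely, add such sets successively until $[s]$ is reached. The chain rule
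$$I_1(U\cup U'|A)=I_1(U|A)+I_1(U'|A\cup U)$$
then gives (3). ∎

### C.5 The Examples

In both Gaussian models, singletons are essential. So $\gamma_*\le1$, and (2) gives $\gamma_*$ exactly.

For regression, put $R=[s]\setminus A$, $v=1+\|\beta_{R\setminus U}\|_2^2$ and $w=\|\beta_U\|_2^2$. Let $\varphi_v$ be the $N(0,v)$ density. Then
$$\mathbb E_{\mu_A}\big[(\mathbb E_{q^U}L^a)^{1/a}\big]=\int(\varphi_v^a*\varphi_w)^{1/a}.$$
The identity $\varphi_v^a=a^{-1/2}(2\pi v)^{(1-a)/2}\varphi_{v/a}$ gives
$$\varphi_v^a*\varphi_w=(1+aw/v)^{(a-1)/2}\varphi_{v+aw}^a .$$
Hence $I_a(U|A)=\frac12\log(1+aw/v)$.

For means, $I_a(\{i\}|A)=a\beta_i^2/2$. The maximum in (2) is attained when $A$ omits only the weakest coordinate.

For parity, the only essential set is $[s]\setminus A$, with $L=1+(1-2p)\,y\prod_lx_l$. Its innermost norm is the constant $\exp\{\frac{a-1}a(\log2-H_a(p))\}$, where $a=a_k$. It is therefore optimal to take all $\lambda_l$ equal. The largest exponent occurs at $A=\emptyset$, where every schedule starts.

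## Appendix D Extension to Growing Sparsity

In this appendix, $\theta$ is uniform among all tuples of distinct indices. The next proof turns an arbitrary statistic into a vector of votes, using the Shapley decomposition of variance (Owen, 2014).

**Lemma D.1.** If $d\ge4s$ and $|f|\le1$, then $\mathrm{Var}(P_\theta f)\le4s\omega^2$.

*Proof.* Let $\sigma$ be a uniform permutation of $[d]$. For a function $F(\sigma)$, a set $C\subset[d]$ and an index $j\notin C$, put
$$e_j(F,C)=\mathbb E\big(\mathbb E[F\mid\sigma_{C\cup\{j\}}]-\mathbb E[F\mid\sigma_C]\big)^2 .$$
Let $C_j$ be the set of predecessors of $j$ in a uniformly random ordering of $[d]$. Then $N_j(F)=(\mathbb E\,e_j(F,C_j))^{1/2}$ is a seminorm. Martingale increments are orthogonal, so $\sum_je_j(F,C_j)=\mathrm{Var}F$ for every ordering.

Put $F_D(\sigma)=f(\sigma D)$ and $v_j(D)=N_j(F_D)$. Then $\|v(D)\|_2\le1$, and permuting the columns of $D$ permutes $v(D)$ accordingly.

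Let $G=\mathbb E_{D\sim P}F_D$. Thus $G(\sigma)=P_\theta f$ with $\theta=(\sigma(1),\dots,\sigma(s))$. For $i\le s$, convexity and symmetry give
$$N_i(G)\le\mathbb E_{D\sim P}\,v_i(D)=\mathbb E\big\langle v(D),\Pr(\theta_i=\cdot\mid D)\big\rangle\le\omega .$$
It remains to prove that $\mathrm{Var}\,G\le4\sum_{i\le s}N_i(G)^2$.

Fix $C$ and $\sigma_C$. Suppose that outside $C$ there are $k$ indices at most $s$ and $l$ indices above $s$. For an unused value $z$, put
$$h_j(z)=\mathbb E[G\mid\sigma_C,\sigma(j)=z]-\mathbb E[G\mid\sigma_C].$$
Exactly one index takes the value $z$, and all remaining indices are equally likely to do so. Hence $\sum_{j\notin C}h_j(z)=0$. The $l$ functions $h_j$ with $j>s$ coincide, so Cauchy–Schwarz gives
$$\sum_{j\notin C,\,j>s}e_j(G,C)\le\sum_{i\notin C,\,i\le s}e_i(G,C)\qquad\text{whenever }k\le l.\tag{8}$$

Call $C$ bad if $k>l$. Along the random ordering, the fraction of remaining indices that are at most $s$ is a martingale starting at $s/d$. By Doob's inequality, the ordering has a bad initial segment with probability at most $2s/d\le1/2$. Bad sets therefore contribute at most $\frac12\mathrm{Var}\,G$ to $\sum_jN_j(G)^2$.

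The probability $\Pr(C_j=C)$ is the same for all $j\notin C$. Summing (8) with these weights over the sets that are not bad gives
$$\mathrm{Var}\,G\le2\sum_{i\le s}N_i(G)^2+\tfrac12\mathrm{Var}\,G .\qquad∎$$

**Proof of Theorem 3.6.** A transcript independent of $\theta$ succeeds with probability at most $1/\binom ds\le1/4$. Lemma A.2(ii), Lemma D.1 and Pinsker's inequality give the bound on $n^*$.

For one round, conditional independence of the messages and Lemmas A.2(i) and D.1 give $I(\theta;Z)\le44\,n\varepsilon^2s\omega^2$. Fano's inequality gives
$$I(\theta;Z)\ge\tfrac23\log\tbinom ds-\log2\ge\tfrac16s\log(d/s).$$
This proves the lower bound on $n_1^*$.

Finally, suppose that the relevant columns are exchangeable. Then all $\theta_i$ have the same posterior $\pi\in\mathbb R^d$. Each user sends $v=\pi/\|\pi\|_2$ through the one-bit mechanism of Algorithm 1. Every relevant entry of $\mathbb Ev$ equals $\omega$. The irrelevant entries are equal to each other, so each is at most $(d-s)^{-1/2}\le\omega/2$.

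With $O(\log d/(\varepsilon^2\omega^2))$ users, all entries are estimated within $\omega/5$ with probability at least $2/3$. The $s$ largest estimates then form the relevant set. ∎
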